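\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
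\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The effective cost in linear-quadratic control of mean-field backward
stochastic differential equations with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prescribing the expectations of the state and the control reduces a mean-field
linear-quadratic problem to a deterministic one. We call the quadratic part of
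the reduced functional the effective cost. We ask which effective costs occur when
the coefficients are bounded and random and the weights satisfy the standard
positivity conditions. On a compact interval inside $(0,T)$, a real-valued
functional on $H^1$ is the effective cost of the mean state if and only if it is a
coercive quadratic form consisting of a bounded local term and a Hilbert--Schmidt
term. This holds in every state and control dimension, for backward and for forward
equations. For the three means $(\EE Y,\EE Z,\EE u)$ of the backward problem on
the whole of $[0,T]$, we find the Mosco closure of the effective costs, taken
without uniform bounds on the coefficients. It consists of all nonnegative lower
semicontinuous quadratic forms, even when the state and the control are scalar.
\end{abstract}

\noindent\textbf{Keywords}: mean-field control, backward stochastic differential
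equation, random coefficients, effective cost, Hilbert--Schmidt operator, Mosco
convergence.

\noindent\textbf{AMS Subject Classification}: 49N10, 60H10, 93E20, 49J45.

\section{Introduction}

Throughout, $W$ is a scalar Brownian motion on a complete probability space
$(\Omega,\cF,\PP)$, $\FF=\{\cF_t\}$ is its augmented filtration, and $T>0$ is
fixed. The state $(Y,Z)$, with values in $\RR^n\times\RR^n$, solves the mean-field
backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dY&=\{AY+\bar A\,\EE Y+Bu+\bar B\,\EE u+CZ+\bar C\,\EE Z\}\,ds+Z\,dW,
\quad s\in[0,T],\\
Y(T)&=\xi .
\end{aligned}\right.
\end{equation}
The control $u$ belongs to the space $\cU$ of square-integrable progressively
measurable $\RR^m$-valued processes. Its cost is
\begin{equation}\label{cost}
\begin{aligned}
J(\xi;u)=\ip{GY(0)}{Y(0)}+\EE\int_0^T\big[&\ip{QY}{Y}+\ip{RZ}{Z}+\ip{Nu}{u}
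+\ip{\bar Q\,\EE Y}{\EE Y}\\
&+\ip{\bar R\,\EE Z}{\EE Z}+\ip{\bar N\,\EE u}{\EE u}\big]ds .
\end{aligned}
\end{equation}
All the matrix processes may be random.

\medskip\noindent
\textbf{Problem (MF-BSLQ).} Given a square-integrable $\cF_T$-measurable $\xi$,
minimize $J(\xi;\cdot)$ over $\cU$.
\medskip

Xiong, Xu and Yang \cite{XXY} treat this problem in two stages. Their Problem (a)
minimizes $J$ when $(\EE Y,\EE Z,\EE u)$ equals a given deterministic triple
$\eta=(\alpha,\beta,\gamma)$. Their Problem (b) minimizes the result over $\eta$.
Up to a translation and an additive constant, the functional in Problem (b) is the
\emph{effective cost}
\begin{equation}\label{F}
F(\eta)=\inf\{J(0;u):\ u\in\cU,\ (\EE Y,\EE Z,\EE u)=\eta\},
\end{equation}
where $\xi=0$ and $\inf\emptyset=+\infty$. If only the mean state on an interval
$\Delta=[t_0,t_1]$ is prescribed, we obtain
\begin{equation}\label{FD}
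F_\Delta(\alpha)=\inf\{J(0;u):\ u\in\cU,\ \EE Y=\alpha\text{ on }\Delta\}.
\end{equation}
In \cite{XXY}, Problem (b) is expressed through abstract linear operators. How
explicitly it can be solved depends on what structure these operators have. This
leads to the question studied here.

\medskip\noindent
\textbf{Problem (E).} For given $n$ and $m$, which functionals are effective costs?
\medskip

Linear-quadratic (LQ) control of BSDEs goes back to Lim and Zhou \cite{LZ}. Sun
and Wang \cite{SW} allowed random coefficients, building on Tang's solution of the
stochastic Riccati equation \cite{Tang}. When there are mean-field terms but the
coefficients are deterministic, two matrix Riccati equations suffice. This was
shown by Yong \cite{Yong} for forward equations and by Li, Sun and Xiong
\cite{LSX} for backward ones. Similar decompositions are available for conditional
mean fields if the coefficients are adapted to the conditioning filtration
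\cite{Pham,MWY,HFG}.

For general random coefficients the equation for the mean is not closed. Xiong and
Xu \cite{XX} introduced the two-stage method, with extended Lagrange multipliers,
for the forward problem. Shao, Xu and Zhang \cite{SXZ} studied a terminal
mean-field cost. Wei, Yong and Yu \cite{WYY} and Wei and Yong \cite{WY} embedded
the problem in LQ theory with operator coefficients, and \cite{WY} obtains
feedback laws from operator-valued Lyapunov and Riccati equations under structural
conditions. These works start from the coefficients and describe the optimal
control. To our knowledge, Problem (E) has not been answered.

We prove three results, under the boundedness and positivity assumptions of
\cite{XXY}. First, the operator that sends multipliers to $((\EE Y)',\EE Z,\EE u)$
is a multiplication operator plus a Hilbert--Schmidt operator
(Theorem~\ref{structure}). Second, this is the only restriction on the mean state.
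If $0<t_0<t_1<T$, the costs $F_\Delta$ that are finite on all of
$H^1(\Delta;\RR^n)$ are exactly the coercive forms of this type
(Theorem~\ref{main}). The forward problem of \cite{XX} gives the same class
(Theorem~\ref{forward}). Thus even a scalar problem can carry a memory that no
finite system of linear ordinary differential equations reproduces. Third, every
nonnegative lower semicontinuous quadratic form in $(\alpha,\beta,\gamma)$ is a
Mosco limit of effective costs on $[0,T]$, if the bounds on the coefficients may
vary along the sequence (Theorem~\ref{closure}).

The point of view comes from homogenization, where Problem (a) would be called a
cell problem. That averaging creates memory is classical there \cite{Tartar}.
Theorem~\ref{closure}, and the idea of assembling a form from elementary pieces,
are modelled on the closure theorem of Camar-Eddine and Seppecher for elasticity
\cite{CS}. The class in Theorem~\ref{main} is familiar from the Feldman--H\'ajek
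theorem and from Shepp's description of the Gaussian measures equivalent to Wiener
measure \cite{Shepp}. The main work is to realize each member of this class
exactly, with bounded coefficients, a single Brownian motion, and no additional
state variables.

Section~\ref{sec2} contains the assumptions and the tools we quote, and
Section~\ref{sec3} states the results. Theorem~\ref{structure} is proved in
Section~\ref{sec4}. Section~\ref{sec5} solves a moment problem, from which
Theorems~\ref{main} and~\ref{forward} are deduced in Section~\ref{sec6}.
Section~\ref{sec7} proves Theorem~\ref{closure}.

\section{Preliminaries}\label{sec2}

We write $L^2_\FF$ and $L^\infty_\FF$ for the square-integrable and the bounded
progressively measurable processes, and $\mathbb S^n$, $\mathbb S^n_+$ for the
symmetric and the nonnegative symmetric matrices. Hilbert norms are denoted by
$|\cdot|$, the Hilbert--Schmidt norm by $\|\cdot\|_{\HS}$, and coordinate vectors
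by $e_i$. A bounded self-adjoint operator $S$ is \emph{uniformly positive} if
$S\ge cI$ for some $c>0$. We use the assumptions of \cite{XXY}.

\begin{itemize}
\item[\textbf{(H1)}] $A,\bar A,C,\bar C\in L^\infty_\FF(\RR^{n\times n})$ and
$B,\bar B\in L^\infty_\FF(\RR^{n\times m})$.
\item[\textbf{(H2)}] $G\in\mathbb S^n_+$,
$Q,\bar Q,R,\bar R\in L^\infty_\FF(\mathbb S^n_+)$,
$N,\bar N\in L^\infty_\FF(\mathbb S^m_+)$, and $N\ge\delta I_m$,
$R\ge\delta I_n$ for some $\delta>0$.
\end{itemize}

A \emph{system} is a choice of coefficients satisfying (H1) and (H2). It is
\emph{without mean-field terms} if all barred coefficients vanish. For every
system, \eqref{state} has a unique solution, and
\[
\EE\Big[\sup_s|Y(s)|^2+\int_0^T|Z|^2ds\Big]\le
K\,\EE\Big[|\xi|^2+\int_0^T|u|^2ds\Big];
\]
see \cite[Theorem 2.1]{XXY}. Hence $J(0;u)=\ip{\cN u}{u}$ for a uniformly positive
operator $\cN$ on $\cU$. There is a unique optimal control $u^*$ for each $\xi$, and
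\begin{equation}\label{shift}
J(\xi;u)=J(\xi;u^*)+J(0;u-u^*).
\end{equation}
This is why we may take $\xi=0$ in \eqref{F} and \eqref{FD}.

\begin{lemma}\label{hilbert}
Let $\cN$ be uniformly positive on $\cU$, let $\cD$ be a bounded operator from
$\cU$ to a Hilbert space, and put $S=\cD\cN^{-1}\cD^*$.
\begin{itemize}
\item[(i)] $\ip{Sa}{a}=\sup_u\{2\ip{a}{\cD u}-\ip{\cN u}{u}\}$.
\item[(ii)] $\cD$ is onto if and only if $S$ is uniformly positive. In that case
$\min\{\ip{\cN u}{u}:\cD u=x\}=\ip{S^{-1}x}{x}$.
\item[(iii)] If $\cN=N+\cK^*\cK$ with $N$ uniformly positive, then
\[
\ip{Sa}{a}=\min_v\big\{|N^{-1/2}(\cD^*a+\cK^*v)|^2+|v|^2\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The supremum in (i) is attained at $u_a=\cN^{-1}\cD^*a$. Both conditions in (ii)
say that $\cD^*$ is bounded below, and the minimizer is $u_a$ with $a=S^{-1}x$.
For (iii), insert $-|\cK u|^2\le2\ip{v}{\cK u}+|v|^2$ in (i). Equality holds for
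$v=-\cK u_a$.
\end{proof}

On an $L^2$ space of vector-valued functions on an interval, let $\fA$ be the set
of operators $\mu+H$, where $\mu$ is multiplication by a bounded measurable matrix
function and $H$ is Hilbert--Schmidt. We use the same notation on
\[
\HH=\RR^n\oplus L^2(\Delta;\RR^n),
\]
with the convention that $\mu$ acts as the identity on $\RR^n$. The map
$\partial\alpha=(\alpha(t_0),\alpha')$ is an isomorphism from $H^1(\Delta;\RR^n)$
onto $\HH$.

\begin{lemma}\label{algebra}
$\fA$ is closed under sums, products and adjoints, and $\mu$ is determined by
$\mu+H$. If $S=\mu+H\in\fA$ is uniformly positive, then so is $\mu$, and
$S^{-1}\in\fA$.
\end{lemma}

\begin{proof}
The Hilbert--Schmidt operators form an ideal, and a compact multiplication
operator vanishes. This gives the first sentence and shows that $\mu$ is symmetric
when $S$ is. Let $S\ge cI$. Suppose that $\ip{\mu(s)x}{x}\le c'<c$ on a set $E$ of
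positive measure, for a unit vector $x$. If $(\phi_k)$ is orthonormal in $L^2(E)$,
then $H(\phi_kx)\to0$, so $\limsup\ip{S(\phi_kx)}{\phi_kx}\le c'$, a
contradiction. Hence $\mu(s)\ge cI$ a.e. Finally,
$S^{-1}=\mu^{-1}-S^{-1}H\mu^{-1}$.
\end{proof}

We quote the solvability of the stochastic Riccati equation from Tang \cite{Tang};
see also \cite[Section 6]{SXY}.

\begin{theorem}\label{tang}
Let $\bA,\bB,\bC,\bD,\bQ,\bN$ be bounded progressively measurable matrix processes
with $\bQ\ge0$ and $\bN\ge\delta I$, $\delta>0$. Let $\bG\ge0$ be bounded and
$\cF_T$-measurable. There are a bounded continuous adapted $\mathbb S^n_+$-valued
process $\Sigma$ and $\Lambda\in L^2_\FF(\mathbb S^n)$ such that $\Sigma(T)=\bG$ and
\begin{equation}\label{riccati}
d\Sigma=-\big\{\Sigma\bA+\bA^\top\Sigma+\bC^\top\Sigma\bC+\Lambda\bC+\bC^\top\Lambda
+\bQ-\bL^\top\bN_\Sigma^{-1}\bL\big\}ds+\Lambda\,dW,
\end{equation}
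where $\bN_\Sigma=\bN+\bD^\top\Sigma\bD$ and
$\bL=\bB^\top\Sigma+\bD^\top(\Sigma\bC+\Lambda)$.
\end{theorem}

Let $\KK=L^2(0,T;\RR^n\times\RR^n\times\RR^m)$. Denote by $\fQ$ the set of lower
semicontinuous $\Phi:\KK\to[0,\infty]$ such that $\{\Phi<\infty\}$ is a linear
subspace on which $\Phi$ is a quadratic form. Every effective cost belongs to
$\fQ$, because $\cN$ is uniformly positive. A sequence $\Phi_k$ converges to
$\Phi$ \emph{in the sense of Mosco} if
\begin{itemize}
\item $\liminf\Phi_k(\eta_k)\ge\Phi(\eta)$ whenever $\eta_k\to\eta$ weakly, and
\item every $\eta$ is the strong limit of some $\eta_k$ with
$\limsup\Phi_k(\eta_k)\le\Phi(\eta)$.
\end{itemize}
The resolvent $\cG_\Phi$ maps $\lambda$ to the minimizer of
$\Phi(\eta)+|\eta-\lambda|^2$. It is self-adjoint, and $0\le\cG_\Phi\le I$. For the
following facts see \cite[Chapter 11]{DM}, \cite[Section 2.4]{Mosco} and
\cite[Chapter 3]{Attouch}.

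\begin{theorem}\label{mosco}
A Mosco limit of elements of $\fQ$ belongs to $\fQ$. In $\fQ$, Mosco convergence
is equivalent to strong convergence of the resolvents. In particular, it is
metrizable.
\end{theorem}

\section{Main results}\label{sec3}

For $\xi=0$ the mean $\EE Y$ belongs to $H^1$ and vanishes at $T$. Define bounded
operators $\cM,\cD:\cU\to\KK$ by
\[
\cM u=(\EE Y,\EE Z,\EE u),\qquad \cD u=((\EE Y)',\EE Z,\EE u).
\]
A multiplier $a$ for the constraint on $\cD u$ produces the control
$\cN^{-1}\cD^*a$. The corresponding value of $\cD u$ is $\cS a$, where
$\cS=\cD\cN^{-1}\cD^*$.

\begin{theorem}\label{structure}
Under (H1) and (H2), $\cS\in\fA$. For a system without mean-field terms, the
multiplication part of $\cS$ is
\begin{equation}\label{symbol}
\mu=\EE\big[\Theta_2(I_n+\Sigma R)^{-1}\Sigma\,\Theta_2^\top
+\Theta_3N^{-1}\Theta_3^\top\big].
\end{equation}
Here $\Theta_2^\top=(C^\top,I_n,0)$, $\Theta_3^\top=(B^\top,0,I_m)$, and $\Sigma$
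is given by Theorem~\ref{tang} with
\begin{equation}\label{dualdata}
\begin{gathered}
\bA=-A^\top,\quad\bC=-C^\top,\quad\bB=(Q^{1/2},0),\quad\bD=(0,R^{1/2}),\\
\bQ=BN^{-1}B^\top,\quad\bN=I_{2n},\quad\bG=0.
\end{gathered}
\end{equation}
\end{theorem}

With the data \eqref{dualdata}, equation \eqref{riccati} is the Riccati equation
of \cite{SW,XXY}. Our main theorem is a converse to Theorem~\ref{structure} for
the mean state.

\begin{theorem}\label{main}
Let $n,m\ge1$ and $\Delta=[t_0,t_1]$ with $0<t_0<t_1<T$. For a function
$\Phi:H^1(\Delta;\RR^n)\to\RR$ the following are equivalent.
\begin{itemize}
\item[(i)] $\Phi=F_\Delta$ for some system.
\item[(ii)] $\Phi=F_\Delta$ for some system without mean-field terms.
\item[(iii)] $\Phi(\alpha)\ge c|\alpha|_{H^1}^2$ for some $c>0$ and all $\alpha$, and
\begin{equation}\label{form}
\begin{aligned}
\Phi(\alpha)={}&\int_\Delta\ip{P(s)\alpha'(s)}{\alpha'(s)}ds
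+\int_\Delta\!\int_\Delta\ip{k(s,t)\alpha'(t)}{\alpha'(s)}\,dt\,ds\\
&+2\int_\Delta\ip{k_1(s)\alpha(t_0)}{\alpha'(s)}ds+\ip{k_0\alpha(t_0)}{\alpha(t_0)}
\end{aligned}
\end{equation}
with $P\in L^\infty(\Delta;\mathbb S^n)$, $k\in L^2(\Delta^2;\RR^{n\times n})$,
$k_1\in L^2(\Delta;\RR^{n\times n})$ and $k_0\in\mathbb S^n$.
\end{itemize}
\end{theorem}

Each of these forms also governs the optimal mean in an actual mean-field problem.

\begin{corollary}\label{embed}
Let $\Phi$ satisfy (iii). The system in (ii) can be chosen so that, for every
$\alpha_0\in H^1(\Delta;\RR^n)$, there is a square-integrable $\xi$ with the
following property. Add to the cost any bounded deterministic weight $\bar Q\ge0$
vanishing outside $\Delta$. Then the optimal mean state of Problem (MF-BSLQ),
restricted to $\Delta$, is the unique minimizer of
\[
\Phi(\alpha-\alpha_0)+\int_\Delta\ip{\bar Q\alpha}{\alpha}ds .
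\]
\end{corollary}

\begin{remark}
We list three consequences of Theorem~\ref{main}.

(a) The embedding of $H^1(\Delta)$ in $L^2(\Delta)$ is Hilbert--Schmidt. Hence
$|\alpha|_{H^1}^2+\ip{\cT\alpha}{\alpha}$ is an effective cost for every bounded
$\cT\ge0$ on $L^2(\Delta;\RR^n)$. The last term may be the state cost of a heat,
wave, delay or Volterra equation driven by $\alpha$, provided that this cost is
bounded on $L^2$.

(b) The Green kernel of a well-posed two-point boundary value problem for finitely
many linear ordinary differential equations has finite rank on every rectangle
disjoint from the diagonal. By Theorem~\ref{main} and Lemma~\ref{algebra}, the
block of $\cS$ belonging to $(\EE Y)'$ can have any square-integrable kernel on
such a rectangle in $\Delta^2$. So in general no such boundary value problem
describes the response of the mean, even for $n=m=1$.

(c) Let $n=1$ and $0<\theta<1$. The form
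\[
\alpha(t_0)^2+\int_\Delta\alpha'(s)^2ds
+\int_\Delta\!\int_\Delta\frac{\alpha'(s)\alpha'(t)}{|s-t|^{\theta}}\,dt\,ds
\]
is an effective cost if and only if $\theta<1/2$. Indeed, the last kernel defines
a nonnegative compact operator, which is Hilbert--Schmidt exactly when
$\theta<1/2$. The same threshold appears for mixed fractional Brownian motion
\cite{Cheridito}.
\end{remark}

The forward problem of \cite{XX}, started at zero, is
\begin{equation}\label{fwd}
\begin{gathered}
dX=\{AX+\bar A\,\EE X+Bu\}ds+\{CX+\bar C\,\EE X+Du\}dW,\qquad X(0)=0,\\
J^{\rm f}(u)=\EE\ip{GX(T)}{X(T)}
+\EE\int_0^T\big[\ip{QX}{X}+\ip{\bar Q\,\EE X}{\EE X}+\ip{Nu}{u}\big]ds .
\end{gathered}
\end{equation}
A \emph{forward system} has bounded progressively measurable coefficients and a
bounded $\cF_T$-measurable $G$, with $G,Q,\bar Q\ge0$ and $N\ge\delta I_m$ for
some $\delta>0$.

\begin{theorem}\label{forward}
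Let $n,m\ge1$ and $0<t_0<t_1\le T$. A function $\Phi:H^1(\Delta;\RR^n)\to\RR$
equals $\inf\{J^{\rm f}(u):\EE X=\alpha\text{ on }\Delta\}$ for some forward
system if and only if it satisfies condition (iii) of Theorem~\ref{main}.
\end{theorem}

We return to the backward problem. The converse to Theorem~\ref{structure} does
not extend in the same form to all three means. For a system without mean-field
terms, $\cN\ge N$ and \eqref{symbol} show that the block of $\cS$ belonging to
$\EE u$ has a nonpositive Hilbert--Schmidt part. We do not classify the costs $F$
exactly. The last theorem shows that no restriction on them survives passage to
the limit.

\begin{theorem}\label{closure}
Let $n,m\ge1$. A function $\Phi:\KK\to[0,\infty]$ is a Mosco limit of effective
costs \eqref{F} if and only if $\Phi\in\fQ$. The approximating systems can be
chosen without mean-field terms and with $C=0$, $Q=0$. Their constants in (H1) and
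(H2) are allowed to depend on the index.
\end{theorem}

\section{The proof of Theorem \ref{structure}}\label{sec4}

We first isolate the source of the Hilbert--Schmidt property.

\begin{lemma}\label{volterra}
Let $b\in L^2_\FF(\RR^{n\times l})$. For $a\in L^2(0,T;\RR^l)$ put
$V(t)=\int_0^tba\,ds$. Then $\cT_ba=(V(T),V)$ defines a Hilbert--Schmidt operator
into $L^2(\Omega;\RR^n)\times L^2_\FF(\RR^n)$.
\end{lemma}

\begin{proof}
For an orthonormal basis $(a_i)$, Parseval's identity gives
$\sum_i|\int_0^tba_i\,ds|^2=\int_0^t|b|^2ds$ a.s. Hence
$\|\cT_b\|_{\HS}^2\le(1+T)\,\EE\int_0^T|b|^2ds$.
\end{proof}

Take data as in Theorem~\ref{tang}, a constant matrix
$\Gamma_0\in\RR^{n\times n}$, and bounded progressively measurable matrices
$\Psi_1,\dots,\Psi_4$ with $l$ columns. For $a\in L^2(0,T;\RR^l)$ and
$\mathbf v=(v_0,v)\in\RR^n\times L^2_\FF$, let
\begin{equation}\label{dualX}
dX=\{\bA X+\bB v+\Psi_1a\}ds+\{\bC X+\bD v+\Psi_2a\}dW,\qquad X(0)=\Gamma_0v_0,
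\end{equation}
and define
\begin{gather*}
\cC(a,\mathbf v)=|v_0|^2+\EE\ip{\bG X(T)}{X(T)}+\EE\int_0^T\varphi\,ds,\\
\varphi=\ip{\bQ X}{X}+\ip{\bN v}{v}+2\ip{X}{\Psi_3a}+2\ip{v}{\Psi_4a}.
\end{gather*}

\begin{proposition}\label{value}
We have $\min_{\mathbf v}\cC(a,\mathbf v)=\ip{(\mu+H)a}{a}$, where $H$ is
self-adjoint and Hilbert--Schmidt, and
\[
\mu=\EE\tilde\mu,\qquad
\tilde\mu=\Psi_2^\top\Sigma\Psi_2-\Psi^\top\bN_\Sigma^{-1}\Psi,\qquad
\Psi=\bD^\top\Sigma\Psi_2+\Psi_4 .
\]
\end{proposition}

\begin{proof}
Put
\begin{gather*}
w_0=(I+\Gamma_0^\top\Sigma(0)\Gamma_0)^{1/2}v_0,\qquad
w=\bN_\Sigma^{1/2}v+\bN_\Sigma^{-1/2}(\bL X+\Psi a),\\
b=\Sigma\Psi_1+(\Lambda+\bC^\top\Sigma)\Psi_2+\Psi_3-\bL^\top\bN_\Sigma^{-1}\Psi .
\end{gather*}
Then $b\in L^2_\FF$. Apply It\^o's formula to $\ip{\Sigma X}{X}$ and complete the
square in $v$. For localizing stopping times $\tau$ this gives
\begin{equation}\label{square}
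\begin{aligned}
&|v_0|^2+\EE\ip{\Sigma(\tau)X(\tau)}{X(\tau)}+\EE\int_0^\tau\varphi\,ds\\
&\qquad=|w_0|^2+\EE\int_0^\tau\big[|w|^2+\ip{\tilde\mu a}{a}+2\ip{X}{ba}\big]ds .
\end{aligned}
\end{equation}
Both $\sup_s|X(s)|$ and $\int_0^T|ba|\,ds$ are square-integrable. We may therefore
let $\tau\uparrow T$, using monotone convergence for $|w|^2$ and dominated
convergence for the other terms. It follows that
$(w_0,w)=\cV_1a+\cV_2\mathbf v$ with bounded operators $\cV_1,\cV_2$, and
\begin{equation}\label{square2}
\cC(a,\mathbf v)=|\cV_1a+\cV_2\mathbf v|^2+\ip{\mu a}{a}+2\,\EE\int_0^T\ip{X}{ba}ds .
\end{equation}

The operator $\cV_2$ is bounded below, since
$|\cV_2\mathbf v|^2=\cC(0,\mathbf v)\ge(\delta\wedge1)|\mathbf v|^2$. It is also
onto. Given $(w_0,w)$, solve for $v_0$, take $a=0$, and substitute
$v=\bN_\Sigma^{-1/2}w-\bN_\Sigma^{-1}\bL X$ in \eqref{dualX}. The resulting linear
equation has coefficients that are a.s.\ square-integrable in time, so it has a
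continuous adapted solution. Identity \eqref{square} holds for this solution after
localization. As $\Sigma,\bQ\ge0$, it gives
$\delta\,\EE\int_0^\tau|v|^2ds\le|w_0|^2+\EE\int_0^T|w|^2ds$. Thus $v\in L^2_\FF$
and $\cV_2\mathbf v=(w_0,w)$.

With $V$ as in Lemma~\ref{volterra}, integration by parts gives
\[
\EE\int_0^T\ip{X}{ba}ds=\EE\ip{X(T)}{V(T)}
-\EE\int_0^T\ip{\bA X+\bB v+\Psi_1a}{V}ds .
\]
This is the inner product of $\cT_ba$ with a bounded linear function of
$(a,\mathbf v)$. So it equals $\ip{H_1a}{a}+\ip{H_2a}{\mathbf v}$ with $H_1,H_2$
Hilbert--Schmidt. Put $H_3=(\cV_2^{-1})^*H_2$ and minimize \eqref{square2} in the
variable $\cV_1a+\cV_2\mathbf v$. The minimum is
\[
\ip{\mu a}{a}+2\ip{H_1a}{a}-2\ip{H_3a}{\cV_1a}-|H_3a|^2 ,
\]
which has the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{structure}]
Let $(Y^0,Z^0)$ be the state with $\xi=0$, and $\cN_0$ the cost operator, of the
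system obtained by deleting all barred coefficients.

\emph{Step 1.} Let $\Theta_1,\Theta_2,\Theta_3$ be arbitrary bounded progressively
measurable matrices with $l$ rows, and put
\[
\cE u=\EE[\Theta_1Y^0+\Theta_2Z^0+\Theta_3u],\qquad S_0=\cE\cN_0^{-1}\cE^* .
\]
We claim that $S_0\in\fA$, with multiplication part \eqref{symbol}.

We have $\cN_0=N+\cK^*\cK$ with $\cK u=(G^{1/2}Y^0(0),Q^{1/2}Y^0,R^{1/2}Z^0)$. Let
$X$ solve \eqref{dualX} with the data \eqref{dualdata}, $\Gamma_0=G^{1/2}$,
$\Psi_1=\Theta_1^\top$ and $\Psi_2=\Theta_2^\top$. It\^o's formula for
$\ip{X}{Y^0}$ gives
\[
\cE^*a+\cK^*\mathbf v=\Theta_3^\top a-B^\top X .
\]
By Lemma~\ref{hilbert}(iii),
\[
\ip{S_0a}{a}=\ip{\EE[\Theta_3N^{-1}\Theta_3^\top]a}{a}+\min_{\mathbf v}\cC(a,\mathbf v),
\]
where $\Psi_3=-BN^{-1}\Theta_3^\top$ and $\Psi_4=0$. The claim follows from
Proposition~\ref{value} and the identity
$\Sigma-\Sigma\bD\bN_\Sigma^{-1}\bD^\top\Sigma=(I_n+\Sigma R)^{-1}\Sigma$. Since
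$(\EE Y^0)'=\EE[AY^0+CZ^0+Bu]$, this proves the theorem for systems without
mean-field terms.

\emph{Step 2.} In general, $(\tilde Y,\tilde Z)=(Y-Y^0,Z-Z^0)$ solves
\[
d\tilde Y=\{A\tilde Y+C\tilde Z+\Gamma\cM u\}ds+\tilde Z\,dW,\qquad\tilde Y(T)=0,
\qquad\Gamma=(\bar A,\bar C,\bar B).
\]
Let $V(t)=\int_0^t\Gamma\cM u\,ds$. Then $(\tilde Y-V,\tilde Z)$ solves the same
BSDE with source $AV$ and terminal value $-V(T)$. So the norm of
$(\tilde Y(0),\tilde Y,\tilde Z)$ in $\RR^n\times L^2_\FF\times L^2_\FF$ is at
most $K|\cT_\Gamma\cM u|$. By Lemma~\ref{volterra},
$u\mapsto(\tilde Y(0),\tilde Y,\tilde Z)$ is Hilbert--Schmidt.

Apply Step 1 to $\cE u=(\EE Y^0,\EE Z^0,\EE u,\EE[AY^0+CZ^0+Bu])$. Note that
$(\EE Y)'=\EE[AY+CZ+Bu]+(\EE\Gamma)\cM u$. Hence, modulo Hilbert--Schmidt
operators,
\[
\cD\equiv\pi\cE,\qquad\cN\equiv\cN_1:=\cN_0+\cE^*\varpi^2\cE ,
\]
where $\pi$ is multiplication by a bounded deterministic matrix function and
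$\varpi=\operatorname{diag}(\EE\bar Q,\EE\bar R,\EE\bar N,0)^{1/2}$. Both $\cN$
and $\cN_1$ are uniformly positive, so $\cN^{-1}\equiv\cN_1^{-1}$ and
$\cS\equiv\pi\cE\cN_1^{-1}\cE^*\pi^*$. Finally,
\[
\cE\cN_1^{-1}\cE^*=S_0-S_0\varpi(I+\varpi S_0\varpi)^{-1}\varpi S_0 ,
\]
and this operator belongs to $\fA$ by Lemma~\ref{algebra}.
\end{proof}

\section{Solving a moment problem}\label{sec5}

In this section $0<t_0<t_1\le T$. For a martingale $\zeta$ on $\Delta$ with
bounded diffusion coefficient, and for $a=(a_0,a(\cdot))\in\HH$, put
\[
\ell(a)=\ip{a_0}{\zeta(t_0)}+\int_\Delta\ip{a(s)}{d\zeta(s)} .
\]

\begin{proposition}\label{moment}
Let $S\in\fA$ be uniformly positive on $\HH$. There exist
\begin{itemize}
\item a bounded $\RR^n$-valued martingale $\zeta$ on $\Delta$, with bounded
diffusion coefficient and $\cF_{t_0/2}$-measurable initial value $\zeta(t_0)$, and
\item an $\cF_{t_1}$-measurable $\rho>0$, with $\rho$ and $1/\rho$ bounded,
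\end{itemize}
such that for all $a\in\HH$
\begin{equation}\label{moments}
\EE\rho=1,\qquad\EE[\rho\,\ell(a)]=0,\qquad\EE[\rho\,\ell(a)^2]=\ip{Sa}{a}.
\end{equation}
\end{proposition}

We begin with a Gaussian lemma. Its duality argument is the classical one for
constructing bounded functions with prescribed lacunary Fourier coefficients. Let
$\{\cW(f):f\in\fh\}$ be an isonormal Gaussian process on a separable Hilbert space
$\fh$. In the lemma, all events and random variables are $\sigma(\cW)$-measurable.

\begin{lemma}\label{gauss}
Let $H$ be a self-adjoint Hilbert--Schmidt operator on $\fh$ with $I+H$ uniformly
positive. There are $\epsilon(H)>0$ and $K(H)<\infty$ with the following property.
If $\tilde H$ is self-adjoint, $\|\tilde H-H\|_{\HS}\le\epsilon(H)$, and
$\PP(E^c)\le\epsilon(H)$, then there is $\tilde\rho$ with
$0\le\tilde\rho\le K(H)\one_E$ and
\[
\EE\tilde\rho=1,\qquad\EE[\tilde\rho\,\cW(f)]=0,\qquad
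\EE[\tilde\rho\,\cW(f)^2]=\ip{(I+\tilde H)f}{f},\qquad f\in\fh .
\]
\end{lemma}

\begin{proof}
Let $\cP$ be the sum of the Wiener chaoses of orders $0,1,2$, with the $L^2$ norm.
By hypercontractivity, $\|\phi\|_q\le(q-1)\|\phi\|_2$ for $\phi\in\cP$ and $q\ge2$
\cite[Chapter 5]{Janson}. Taking $q=4$ and using H\"older's inequality gives
$\|\phi\|_2\le9\|\phi\|_1$. If $\PP(E^c)\le18^{-2}$, it follows that
$\|\phi\|_2\le18\|\phi\one_E\|_1$. By the Hahn--Banach theorem in $L^1(E)$, every
$\psi\in\cP^*$ can then be written as
\begin{equation}\label{HB}
\psi(\phi)=\EE[\theta\phi],\qquad|\theta|\le18\|\psi\|\one_E .
\end{equation}

Let $\psi_H\in\cP^*$ be defined by $\psi_H(1)=1$, $\psi_H(\cW(f))=0$ and
$\psi_H(\cW(f)^2-|f|^2)=\ip{Hf}{f}$. The isometry for the second chaos shows that
$\psi_H$ is well defined and that $\|\psi_H-\psi_{H'}\|\le\|H-H'\|_{\HS}$. We must
represent $\psi_{\tilde H}$.

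Choose $c\in(0,1/2)$ with $I+H\ge2cI$, and a finite-rank spectral truncation $H'$
of $H$ with $\|H-H'\|_{\HS}\le c/54$. Then $I+H'/(1-c)$ is uniformly positive. Let
$\rho'$ be the Gaussian density that changes the covariance of $\cW$ to this
operator. It depends on finitely many coordinates, so $\rho'\in L^p$ for some
$p>1$. The variable $\rho_1=c+(1-c)\rho'$ represents $\psi_{H'}$.

Put $\rho_2=(\rho_1\wedge K)\one_E$. Choose $K\ge1$ large and
$\epsilon(H)\le\min(c/54,18^{-2})$ small. Then $\|\rho_1-\rho_2\|_p$ is so small,
uniformly in $E$, that $\rho_1-\rho_2$ defines a functional of norm at most $c/54$
on $\cP$. Thus $\rho_2$ represents $\psi_{\tilde H}$ up to an error of norm at most
$c/18$. By \eqref{HB}, the error is represented by some $\theta$ with
$|\theta|\le c\one_E$. As $\rho_2\ge c\one_E$, we may take
$\tilde\rho=\rho_2+\theta$ and $K(H)=K+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moment}]
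By Lemma~\ref{algebra}, we can write $S=\mu^{1/2}(I+H)\mu^{1/2}$ with $H$
Hilbert--Schmidt and $I+H\ge4cI$ for some $c\in(0,1/4)$. Let
$\fh=\RR^n\oplus L^2(\Delta;\RR)$.

\emph{Step 1: reduction to scalar noise.} We use random selectors, as in the usual
decoupling argument for quadratic forms. Divide $\Delta$ into $2^j$ equal cells,
and each cell into $n$ equal parts. A \emph{pattern of level $j$} is a function
$o:\Delta\to\RR^n$ that takes, on the parts of each cell, the values
$\sqrt n\,e_1,\dots,\sqrt n\,e_n$ in some order. It defines an operator
\[
U:\HH\to\fh,\qquad U(a_0,a(\cdot))=(a_0,\ip{o(\cdot)}{a(\cdot)}).
\]
We have $\|U\|^2\le n$, and $|Ua|=|a|$ if $a(\cdot)$ is constant on the cells of
level $j$. The operator $U^*U$ is multiplication by $oo^\top$.

Choose the pattern uniformly at random. Then $\EE[o(s)o(s)^\top]=I_n$, and
different cells are independent. Therefore
\begin{equation}\label{decouple}
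\EE[U^*U]=I,\qquad\EE[U^*U\,H'\,U^*U]=H'
\end{equation}
for every Hilbert--Schmidt $H'$ on $\HH$ whose kernel on $\Delta^2$ vanishes
whenever both arguments lie in the same cell.

Let $H^{[j]}$ be obtained from $H$ by setting its kernel equal to zero on these
diagonal squares. Then $\|H-H^{[j]}\|_{\HS}\to0$. Put $p_1=1-c$ and
$p_k=2^{1-k}c$ for $k\ge2$, so that $\sum_kp_k=1$. Let $\Pi_j$ be the projection
of $\HH$ onto the elements that are constant on the cells of level $j$. Since
$\Pi_jH\Pi_j\to H$ in Hilbert--Schmidt norm, we can choose $j_1<j_2<\cdots$ with
\[
n\|H^{[j_1]}-\Pi_{j_1}H\Pi_{j_1}\|_{\HS}\le c,\qquad
n\|H-H^{[j_k]}\|_{\HS}\le\tfrac12\epsilon(0)\,p_{k+1}\quad(k\ge1).
\]
Set $H^{(1)}=H^{[j_1]}$ and $H^{(k)}=H^{[j_k]}-H^{[j_{k-1}]}$ for $k\ge2$. Then
$H=\sum_kH^{(k)}$, the kernel of $H^{(k)}$ vanishes on the diagonal squares of
level $j_k$, and $\|H^{(k)}\|_{\HS}\le\|H-H^{[j_{k-1}]}\|_{\HS}$ for $k\ge2$.

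A \emph{label} $\iota$ consists of an index $k$, chosen with probability $p_k$,
and a uniformly chosen pattern $o_\iota$ of level $j_k$. Put
$H_\iota=p_k^{-1}U_\iota H^{(k)}U_\iota^*$. Averaging over the label and using
\eqref{decouple}, we obtain
\begin{equation}\label{average}
\EE[U_\iota^*(I+H_\iota)U_\iota]=I+H .
\end{equation}
If $k\ge2$, then $\|H_\iota\|_{\HS}\le\epsilon(0)/2$. There are finitely many
labels with $k=1$. For these, $\|U_\iota\Pi_{j_1}\|\le1$ gives
$U_\iota H^{(1)}U_\iota^*\ge-(1-3c)I$. Since $1-3c<(1-c)^2$, the operator
$I+H_\iota/(1-c)$ is uniformly positive.

\emph{Step 2: the martingale.} Realize the label as a function of $W(t_0/4)$. From
increments of $W$ on $[t_0/4,t_0/2]$, form a standard normal vector $\Xi$ in
$\RR^n$. Then
\[
\cW(f)=\ip{f_0}{\Xi}+\int_\Delta f(s)\,dW(s)
\]
is isonormal on $\fh$ and independent of the label.

Fix a value $\iota$ of the label and a number $L>0$. For $t\in\Delta$ define
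\begin{gather*}
M_\iota(t)=\Xi+\int_{t_0}^t\mu^{1/2}o_\iota\,dW,\qquad
E_\iota(t)=\Big\{\sup_{t_0\le s\le t}|M_\iota(s)|<L\Big\},\\
\pi_\iota(t)=\PP(E_\iota(t)^c),\qquad\pi_0=\EE[\Xi_1^2\one_{\{|\Xi|\ge L\}}],\\
\sigma_\iota(t)=(1-c\pi_\iota(t))^{-1/2},\qquad\sigma_0=(1-c\pi_0)^{-1/2},
\end{gather*}
and
\[
\zeta_\iota(t)=\sigma_0\Xi\one_{\{|\Xi|<L\}}
+\int_{t_0}^t\sigma_\iota(s)\one_{E_\iota(s)}\,dM_\iota(s).
\]
The process $\int_{t_0}^t\one_{E_\iota(s)}dM_\iota$ is bounded by $2L$, and
$\sigma_\iota$ is nondecreasing with values in $[1,2]$. Integration by parts shows
that $\zeta_\iota$ is bounded, uniformly in $\iota$. Its diffusion coefficient is
also bounded uniformly in $\iota$.

We regard $\pi_\iota$ and $\sigma_\iota$ as multiplication operators on $\fh$,
acting on $\RR^n$ as $\pi_0$ and $\sigma_0$. By Doob's inequality,
$\PP(E_\iota(t_1)^c)\to0$ and $\|\sigma_\iota^{-1}-I\|\to0$ as $L\to\infty$,
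uniformly in $\iota$.

\emph{Step 3: the density.} Put
$\tilde H_\iota=(1-c)^{-1}\sigma_\iota^{-1}H_\iota\sigma_\iota^{-1}$. For $L$
large, Lemma~\ref{gauss} applies to $\tilde H_\iota$ and $E_\iota(t_1)$ for all
labels at once. We take $H_\iota/(1-c)$ as the reference operator if $k=1$, and
$0$ if $k\ge2$. There are finitely many reference operators, so the resulting
variables $\tilde\rho_\iota$ are uniformly bounded. Let
$\rho_\iota=c+(1-c)\tilde\rho_\iota$.

Let $\ell_\iota(a)$ be formed with $\zeta_\iota$, and put $f=U_\iota\mu^{1/2}a$.
The symmetry of $\Xi$ and It\^o's isometry give
\[
\EE\,\ell_\iota(a)=0,\qquad
\EE\,\ell_\iota(a)^2=\ip{\sigma_\iota^2(1-\pi_\iota)f}{f}.
\]
On $E_\iota(t_1)$, which supports $\tilde\rho_\iota$, we have
$\ell_\iota(a)=\cW(\sigma_\iota f)$. Hence $\EE\rho_\iota=1$,
$\EE[\rho_\iota\ell_\iota(a)]=0$, and
\[
\EE[\rho_\iota\ell_\iota(a)^2]
=c\ip{\sigma_\iota^2(1-\pi_\iota)f}{f}
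+(1-c)\ip{(I+\tilde H_\iota)\sigma_\iota f}{\sigma_\iota f}
=\ip{(I+H_\iota)f}{f}.
\]
Let $(\zeta,\rho)$ be $(\zeta_\iota,\rho_\iota)$ evaluated at the random label.
Independence and \eqref{average} give \eqref{moments}.
\end{proof}

\section{The proofs of Theorems \ref{main} and \ref{forward}}\label{sec6}

By Lemma~\ref{algebra}, condition (iii) says exactly that
\begin{equation}\label{PhiS}
\Phi(\alpha)=\ip{S^{-1}\partial\alpha}{\partial\alpha}
\quad\text{for a uniformly positive }S\in\fA\text{ on }\HH .
\end{equation}

Both constructions confine the state to a moving line. Given $(\zeta,\rho)$ from
Proposition~\ref{moment}, choose a constant $L\ge1+\sup|\zeta|$. Let $g=Le_1$ on
$[0,t_0/2]$ and $g=Le_1+\zeta$ on $\Delta$. Interpolate linearly in between, and
keep $g$ constant after $t_1$. Then $g$ is adapted, $1\le|g|\le2L$, and
\[
dg=f\,ds+h\,dW
\]
with bounded $f,h$ that vanish after $t_1$. If $\chi$ is square-integrable and
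$\cF_{t_1}$-measurable, then $\alpha(t)=\EE[\chi g(t)]$ belongs to
$H^1(\Delta;\RR^n)$, and
\begin{equation}\label{pair}
\ip{a}{\partial\alpha}=\EE[\chi\,\ell_g(a)],\qquad
\ell_g(a)=L\ip{a_0}{e_1}+\ell(a).
\end{equation}
This is immediate when $a(\cdot)$ is a step function, and follows in general by
continuity.

\begin{proof}[Proof of Theorem \ref{main}]
Put $\cD_\Delta u=\partial(\EE Y|_\Delta)$ and
$S_\Delta=\cD_\Delta\cN^{-1}\cD_\Delta^*$. Clearly (ii) implies (i).

Assume (i). The block of $S_\Delta$ acting on $L^2(\Delta;\RR^n)$ is a compression
of $\cS$, and the other blocks have finite rank. So $S_\Delta\in\fA$ by
Theorem~\ref{structure}. Since $\Phi$ is finite, $\cD_\Delta$ is onto, and
Lemma~\ref{hilbert}(ii) gives \eqref{PhiS} with $S=S_\Delta$.

Now assume \eqref{PhiS}. By Lemma~\ref{hilbert}(ii), it suffices to construct a
system without mean-field terms for which $S_\Delta=S$. Choose $c\in(0,1)$ so
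small that the operator $S'\in\fA$ given by
\[
\ip{S'a}{a}=\ip{Sa}{a}-c\ip{a_0}{e_1}^2
\]
is uniformly positive. Apply Proposition~\ref{moment} to $S'$, form $g$ as above,
and put $\kappa=L^2/c-1>0$.

\emph{Step 1: the coefficients.} Let $p(s)=\epsilon e^{Ks}|g(s)|$, where the
constant $K$ dominates $|f|+|h|^2$ and $\epsilon>0$ is so small that
$p(t_1)\rho\le1/2$. By It\^o's formula, $dp=p_1ds+p_2dW$ with bounded $p_1,p_2$, and
\[
p_2=\frac{p\ip{g}{h}}{|g|^2},\qquad p_1\ge p(K-|f|)\ge\frac{p|h|^2}{|g|^2}.
\]
Take $N=I_m$ and $G=(p(0)+\kappa)L^{-2}I_n$. On $[0,t_1]$ take $B=0$ and
\[
C=\frac{hg^\top}{|g|^2},\qquad A=\frac{(f-Ch)g^\top}{|g|^2},\qquad
R=\frac{p}{|g|^2}I_n,\qquad Q=\frac1{|g|^2}\Big(p_1-\frac{p|h|^2}{|g|^2}\Big)I_n .
\]
On $(t_1,T]$ take $A=C=Q=0$, $R=I_n$, and $B=b\,g(t_1)e_1^\top$ with
$e_1\in\RR^m$, where
\[
b=\Big(\frac{\nu}{T-t_1}\Big)^{1/2},\qquad\nu=\frac{\rho}{1-p(t_1)\rho}.
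\]
These coefficients satisfy (H1) and (H2).

\emph{Step 2: the cost.} Let $\xi=\theta g(t_1)$, where $\theta$ is
square-integrable and $\cF_{t_1}$-measurable. For $u\in\cU$ with first component
$u_1$, let $(y,z)$ solve the scalar BSDE
\[
dy=b\,u_1\one_{(t_1,T]}\,ds+z\,dW,\qquad y(T)=\theta .
\]
Then $Y=yg$, $Z=yh+zg$ is the solution of \eqref{state}. Indeed, on $[0,t_1]$ the
drift of $yg$ is $yf+zh=AY+CZ$, and after $t_1$ it is $Bu$. On $[0,t_1]$ we have
\[
\ip{QY}{Y}+\ip{RZ}{Z}=p_1y^2+2p_2yz+pz^2 ,
\]
which is the drift of $py^2$. Put $\chi=y(t_1)$. Since $y$ is a martingale on
$[0,t_1]$, we obtain $\EE Y(t)=\EE[\chi g(t)]$ on $\Delta$, and
\[
J(\xi;u)=\kappa(\EE\chi)^2+\EE[p(t_1)\chi^2]
+\EE\int_0^T|u|^2ds+\EE\int_{t_1}^T|Z|^2ds .
\]
Moreover,
\[
\chi=\theta+\sqrt\nu\,w,\qquad
w=-(T-t_1)^{-1/2}\,\EE\Big[\int_{t_1}^Tu_1\,ds\,\Big|\,\cF_{t_1}\Big].
\]
The last two terms of $J$ have sum at least $\EE w^2$. Every
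$w\in L^2(\cF_{t_1})$ is obtained, with equality, from
$u=-(T-t_1)^{-1/2}w\,e_1\one_{(t_1,T]}$. So the least cost for given $w$ is
\begin{equation}\label{reduced}
\kappa(\EE\chi)^2+\EE[p(t_1)\chi^2+w^2],\qquad\chi=\theta+\sqrt\nu\,w .
\end{equation}

\emph{Step 3: the operator $S_\Delta$.} Take $\theta=0$ and put
$\psi=(1+p(t_1)\nu)^{1/2}w$. Then $\chi=\sqrt\rho\,\psi$, and \eqref{reduced}
equals $\EE\psi^2+\kappa(\EE[\sqrt\rho\,\psi])^2$. By Lemma~\ref{hilbert}(i),
\eqref{pair} and \eqref{moments},
\begin{align*}
\ip{S_\Delta a}{a}
&=\sup_\psi\big\{2\,\EE[\sqrt\rho\,\psi\,\ell_g(a)]-\EE\psi^2
-\kappa(\EE[\sqrt\rho\,\psi])^2\big\}\\
&=\EE[\rho\,\ell_g(a)^2]-\frac{\kappa}{1+\kappa}\big(\EE[\rho\,\ell_g(a)]\big)^2\\
&=\ip{S'a}{a}+\frac{L^2}{1+\kappa}\ip{a_0}{e_1}^2=\ip{Sa}{a}.
\end{align*}
This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{embed}]
Use the system just constructed. Since $\cD_\Delta$ is onto, there is
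$\chi_0\in L^2(\cF_{t_1})$ with $\alpha_0=\EE[\chi_0g]$ on $\Delta$. Put
\[
w_0=-\sqrt\nu\,\big(\kappa\,\EE\chi_0+p(t_1)\chi_0\big),\qquad
\theta=\chi_0-\sqrt\nu\,w_0,\qquad\xi=\theta g(t_1).
\]
Then $w_0$ satisfies the first-order condition for \eqref{reduced}. So the optimal
mean for $\bar Q=0$ equals $\alpha_0$ on $\Delta$. By \eqref{shift}, the least
cost of achieving $\EE Y=\alpha$ on $\Delta$ is $\Phi(\alpha-\alpha_0)$ plus a
constant. The weight $\bar Q$ adds $\int_\Delta\ip{\bar Q\alpha}{\alpha}ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{forward}]
Define $\cN$, $\cD_\Delta$ and $S_\Delta$ as before, using $J^{\rm f}$ and
$\EE X$.

We first prove necessity. For a bounded progressively measurable matrix $\Theta$,
we have $|\EE[\Theta(s)X(s)]|\le K|u|$ for all $s$. Summing over an orthonormal
basis of $\cU$ and integrating in $s$ shows that $u\mapsto\EE[\Theta X]$ is
Hilbert--Schmidt. This has two consequences. First, $\cN-\cN_0$ is
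Hilbert--Schmidt, where $\cN_0$ is the cost operator with the barred coefficients
deleted. Second, $u\mapsto(\EE X)'$ differs from $\cE u=\EE[Bu]$ by a
Hilbert--Schmidt operator.

Apply Proposition~\ref{value} with the unbarred coefficients of \eqref{fwd},
$\Gamma_0=0$, $\Psi_1=\Psi_2=\Psi_3=0$ and $\Psi_4=-B^\top$. By
Lemma~\ref{hilbert}(i), the minimum there is $-\ip{\cE\cN_0^{-1}\cE^*a}{a}$. Hence
$S_\Delta\in\fA$, and Lemma~\ref{hilbert}(ii) gives \eqref{PhiS}.

For sufficiency, apply Proposition~\ref{moment} to $S$ itself and form $g$. Choose
a constant $\epsilon>0$ with $\epsilon\le1/\rho$. Set $Q$ and the barred
coefficients equal to zero, and take
\[
N=\epsilon I_m,\qquad G=(1/\rho-\epsilon)|g(t_1)|^{-2}I_n,
\]
\[
(A,B,C,D)=\Big(\frac{fg^\top}{|g|^2},\ he_1^\top,\ \frac{hg^\top}{|g|^2},\
ge_1^\top\Big)\one_{[0,t_1]} .
\]
Then $X=yg$ with $y(t)=\int_0^{t\wedge t_1}u_1\,dW$. The variable $\chi=y(t_1)$
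ranges over all centered elements of $L^2(\cF_{t_1})$. The least cost for given
$\chi$ is $\EE[\chi^2/\rho]$. By \eqref{pair} and \eqref{moments},
\[
\ip{S_\Delta a}{a}=\sup_{\EE\chi=0}\EE\big[2\chi\,\ell(a)-\chi^2/\rho\big]
=\EE[\rho\,\ell(a)^2]=\ip{Sa}{a},
\]
since the unconstrained maximizer $\chi=\rho\,\ell(a)$ is centered.
Lemma~\ref{hilbert}(ii) completes the proof.
\end{proof}

\section{The proof of Theorem \ref{closure}}\label{sec7}

We work first with a \emph{scalar model}. Its data are a number $\kappa>0$ and
bounded progressively measurable processes $g,b,r,N$ with values in $\RR^n$,
$\RR^m$, $[0,\infty)$ and $\mathbb S^m_+$. We require that $\ip{g}{e_1}\ge0$ and
that $N$ be uniformly positive. The state, cost and output of the model are
\begin{gather*}
dy=\ip{b}{u}ds+z\,dW,\qquad y(T)=0,\\
\hat J(u)=\kappa y(0)^2+\EE\int_0^T\big[rz^2+\ip{Nu}{u}\big]ds,\qquad
\hat\cM u=(\EE[yg],\EE[zg],\EE u).
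\end{gather*}

Lower bounds for the cost come from duality. Let
$\lambda=(\lambda_1,\lambda_2,\lambda_3)\in\KK$. A \emph{certificate} for
$\lambda$ is a pair $(x(0),v)\in\RR\times L^2_\FF(\RR)$ such that $v/\sqrt r$ is
square-integrable, with $0/0=0$. It defines
\begin{equation}\label{x}
dx=\ip{g}{\lambda_1}ds+\{v+\ip{g}{\lambda_2}\}dW
\end{equation}
and has \emph{dual cost}
\[
\mathfrak d=\frac{x(0)^2}{\kappa}
+\EE\int_0^T\Big[\frac{v^2}{r}+|N^{-1/2}(xb-\lambda_3)|^2\Big]ds .
\]
It\^o's formula for $xy$ gives
$\ip{\lambda}{\hat\cM u}=-x(0)y(0)-\EE\int_0^T[vz+\ip{xb-\lambda_3}{u}]ds$. Hence
\begin{equation}\label{weak}
\hat J(u)\ge2\ip{\lambda}{\hat\cM u}-\mathfrak d\qquad\text{for all }u\in\cU .
\end{equation}

Fix $k\ge2$ and put $h=2^{-k}T$. Divide $(0,T]$ into the cells
$\Delta_j=(jh,(j+1)h]$. All cells except the first and the last are called
interior. Let $\KK_k\subset\KK$ consist of the triples that are constant on each
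cell and vanish on the first and the last. These finite-dimensional spaces
increase with $k$, and their union is dense. An \emph{elementary triple} has one
of the forms
\[
(\alpha_*,0,0)\one_{\Delta_j},\qquad(0,\beta_*,0)\one_{\Delta_j},\qquad
(0,0,\gamma_*)\one_{\Delta_j},
\]
where $\Delta_j$ is interior, $\ip{\alpha_*}{e_1}\ge0$ and $\gamma_*\ne0$.

\begin{lemma}\label{branch}
Let $\theta$ be an elementary triple. For $\epsilon\in(0,1)$ there are data
$(g,b,r,N)$ and a control $u$ on $(h,T]$, depending only on the increments of $W$
after $h$, with the following properties as $\epsilon\to0$.
\begin{itemize}
\item[(i)] $y(h)=1$, the cost accumulated on $(h,T]$ tends to $0$, and the
output on $(h,T]$ tends to $\theta$ in $L^2$.
\item[(ii)] For each $\lambda\in\KK_k$ there is a deterministic $v$, linear in
$\lambda$, such that the solution of \eqref{x} with $x(h)=-\ip{\lambda}{\theta}$
accumulates dual cost $O(\epsilon)|\lambda|^2$ on $(h,T]$.
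\end{itemize}
\end{lemma}

\begin{proof}
Unless stated otherwise, $g,b,r,u,v$ are zero, $N=\epsilon^{-1}I_m$ on interior
cells, and $N=I_m$ on the last cell. A cell with these default data contributes at
most $\epsilon|\lambda|^2$ to the dual cost. We write $\lambda_i^j$ for the value
of $\lambda_i$ on $\Delta_j$.

\emph{First type.} Take $g=\alpha_*\one_{\Delta_j}$ and $r=1/\epsilon$. On the
last cell take $b=\epsilon^{-1}e_1$ and $u=-(\epsilon/h)e_1$. Then $z=0$, $y=1$ up
to time $T-h$, and the cost is $\epsilon^2/h$. This gives (i). For (ii) take
$v=-\ip{g}{\lambda_2}$, which costs $O(\epsilon)|\lambda|^2$. Since
$x(h)=-h\ip{\alpha_*}{\lambda_1^j}$, the process $x$ vanishes after $\Delta_j$. So
the last cell contributes nothing.

\emph{Second type.} Choose a sign $\sigma$ with $\ip{\sigma\beta_*}{e_1}\ge0$, and
take $g=\epsilon\sigma\beta_*\one_{\Delta_j}$. Put
\[
\Xi=\sigma\big(W((j+1)h)-W(jh)\big),\qquad
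E=\{h/\epsilon\le\Xi\le h/\epsilon+1\},\qquad\pi=\PP(E).
\]
On the last cell take
\[
b=(\epsilon\pi)^{-1/2}\one_Ee_1,\qquad u=-h^{-1}(\epsilon/\pi)^{1/2}\one_Ee_1 .
\]
Then $y(t)=\PP(E\mid\cF_t)/\pi$ up to time $T-h$, and the cost is $\epsilon/h$.
The outputs $\EE[yg]=g$ and $\EE u$ tend to zero. For deterministic
$\phi\in L^2(\Delta_j)$,
\[
\int_{\Delta_j}\phi\,\EE z\,ds
=\EE\Big[\int_{\Delta_j}\phi\,dW\,\Big|\,E\Big]
=\frac{\sigma\,\EE[\Xi\mid E]}{h}\int_{\Delta_j}\phi\,ds .
\]
Hence $\EE[zg]=(\epsilon/h)\EE[\Xi\mid E]\,\beta_*\one_{\Delta_j}$, which tends to
$\beta_*\one_{\Delta_j}$. This gives (i). On the last cell,
\[
x=(\epsilon\Xi-h)\ip{\beta_*}{\lambda_2^j}+\epsilon\sigma h\ip{\beta_*}{\lambda_1^j},
\]
which is $O(\epsilon)|\lambda|$ on $E$. That cell contributes
$h\epsilon^{-1}\EE[x^2\mid E]=O(\epsilon)|\lambda|^2$ to the dual cost. This
gives (ii).

\emph{Third type.} Let $\Pi$ be the orthogonal projection onto $\RR\gamma_*$. On
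$\Delta_j$ take
\[
b=-\frac{\gamma_*}{h|\gamma_*|^2},\qquad
N=\epsilon\Pi+\epsilon^{-1}(I_m-\Pi),\qquad u=\gamma_* .
\]
Then $y(h)=1$, the output is $\theta$, and the cost is $\epsilon h|\gamma_*|^2$.
The process $x$ is constant, and $xb-\lambda_3=-(I_m-\Pi)\lambda_3^j$ on
$\Delta_j$. So the dual cost is at most $\epsilon|\lambda|^2$.
\end{proof}

\begin{proposition}\label{finite}
Let $\eta_1,\dots,\eta_l\in\KK_k$ and $\epsilon_0>0$. There is a system without
mean-field terms, with $C=0$ and $Q=0$, that has the following properties.
\begin{itemize}
\item[(i)] For each $c\in\RR^l$, some $u\in\cU$ satisfies
$|\cM u-\sum_ic_i\eta_i|\le\epsilon_0|c|$ and $J(0;u)\le(1+\epsilon_0)|c|^2$.
\item[(ii)] For all $\lambda\in\KK_k$ and $u\in\cU$,
\[
J(0;u)\ge2\ip{\lambda}{\cM u}-\sum_i\ip{\lambda}{\eta_i}^2-\epsilon_0|\lambda|^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a scalar model.} Let $\eta_0=(Le_1,0,0)\one_{(h,T-h]}$. Choose $L$
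so large that the first component $\alpha$ of each triple
$\eta_0\pm\sqrt l\,\eta_i$ satisfies $\ip{\alpha}{e_1}\ge0$. Let $(i,\sigma)$ be
uniform on $\{1,\dots,l\}\times\{\pm1\}$ and $\cF_{h/2}$-measurable, and put
$\tilde\eta=\eta_0+\sigma\sqrt l\,\eta_i$. Then
\[
\operatorname{Var}\ip{\lambda}{\tilde\eta}=\sum_{i=1}^l\ip{\lambda}{\eta_i}^2 .
\]
By splitting it according to cells and components, we can write each value of
$\tilde\eta$ as the average of $3(2^k-2)$ elementary triples, some of which may be
zero. Select one of them uniformly, using $W(h)-W(h/2)$. This gives an
$\cF_h$-measurable elementary triple $\theta$, with finitely many values, such
that $\EE[\theta\mid\cF_{h/2}]=\tilde\eta$.

Take $\kappa=1/\epsilon$. On $[0,h]$ take $g=0$, $b=0$ and $N=I_m$, with $r=1$ on
$[0,h/2]$ and $r=1/\epsilon$ on $(h/2,h]$. After time $h$, use the data of
Lemma~\ref{branch} for the selected $\theta$.

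Given $c\in\RR^l$, put $\chi=\sigma\sqrt l\,c_i$. This variable is
$\cF_{h/2}$-measurable, and
\[
\EE\chi=0,\qquad\EE\chi^2=|c|^2,\qquad
\EE[\chi\theta]=\EE[\chi\tilde\eta]=\sum_ic_i\eta_i .
\]
Let $u$ be zero on $[0,h]$, and $\chi$ times the control of Lemma~\ref{branch}
afterwards. Then $y(h)=\chi$, $y(0)=0$, and $z=0$ on $(h/2,h]$. The cost on
$[0,h]$ is therefore $\EE\chi^2$. As $\epsilon\to0$,
\begin{equation}\label{primallimit}
\hat J(u)\to|c|^2,\qquad\hat\cM u\to\sum_ic_i\eta_i .
\end{equation}

Given $\lambda\in\KK_k$, choose $x(0)$, and $v$ on $[0,h]$, so that
$x(t)=-\EE[\ip{\lambda}{\theta}\mid\cF_t]$ there. Continue with
Lemma~\ref{branch}(ii). This certificate has dual cost
\begin{equation}\label{duallimit}
\mathfrak d=\epsilon\ip{\lambda}{\eta_0}^2
+\operatorname{Var}\ip{\lambda}{\tilde\eta}
+\epsilon\,\EE\ip{\lambda}{\theta-\tilde\eta}^2+O(\epsilon)|\lambda|^2
\longrightarrow\sum_i\ip{\lambda}{\eta_i}^2 .
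\end{equation}
The controls are linear in $c$ and the certificates are linear in $\lambda$. So
\eqref{primallimit} and \eqref{duallimit} hold uniformly on the unit spheres of
$\RR^l$ and $\KK_k$. Fix $\epsilon$ so that the errors there are less than
$\epsilon_0/2$.

\emph{Step 2: passage to a system.} For $\delta>0$, replace $r$ by $r+\delta$ and
$g$ by
\[
g_\delta(t)=\delta e_1+\frac1\delta\int_{(t-\delta)^+}^tg(s)\,ds .
\]
The process $g_\delta$ is adapted, has a bounded derivative, and satisfies
$|g_\delta|\ge\delta$. It converges to $g$ boundedly and a.e.\ as $\delta\to0$.
Keep the same controls and the same pairs $(x(0),v)$. Their costs, outputs and
dual costs converge to those of Step 1. For small $\delta$, all the errors are
thus less than $\epsilon_0$.

Now keep $N$, and define
\[
A=\frac{g_\delta'g_\delta^\top}{|g_\delta|^2},\qquad B=g_\delta b^\top,\qquad
R=\frac{r+\delta}{|g_\delta|^2}I_n,\qquad G=\frac{\kappa}{\delta^2}I_n ,
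\]
with all other coefficients zero. This is a system. For every $u$, its state with
$\xi=0$ is $(Y,Z)=(yg_\delta,zg_\delta)$. Hence $J(0;u)$ and $\cM u$ are the cost
and the output of the modified scalar model. This proves (i), and (ii) follows
from \eqref{weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closure}]
Necessity is part of Theorem~\ref{mosco}. For sufficiency, first take
$\eta_1,\dots,\eta_l\in\KK_{k_0}$, put
$\cL\lambda=\sum_i\ip{\lambda}{\eta_i}\eta_i$, and consider
\begin{equation}\label{PhiL}
\Phi_\cL(\eta)=\inf\Big\{|c|^2:\sum_ic_i\eta_i=\eta\Big\}
=\sup_{\lambda\in\KK}\big\{2\ip{\lambda}{\eta}-\ip{\cL\lambda}{\lambda}\big\}.
\end{equation}
For $k\ge k_0$, let $F_k$ be the effective cost of the system in
Proposition~\ref{finite} with $\epsilon_0=1/k$. Part (i) supplies the strongly
convergent sequences required for Mosco convergence. If $\eta^{(k)}\to\eta$
weakly, part (ii) gives
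\[
\liminf_kF_k(\eta^{(k)})\ge2\ip{\lambda}{\eta}-\ip{\cL\lambda}{\lambda}
\]
for all $\lambda$ in the dense set $\bigcup_k\KK_k$. The right side is continuous
in $\lambda$, so the lower limit is at least $\Phi_\cL(\eta)$. Thus
$F_k\to\Phi_\cL$ in the sense of Mosco.

Now let $\Phi\in\fQ$ be arbitrary, and let $\Pi_k$ be the orthogonal projection
onto $\KK_k$. Put
\[
\cG_k=(1-1/k)\,\Pi_k\cG_\Phi\Pi_k,\qquad\cL_k=\cG_k(I-\cG_k)^{-1}.
\]
Each $\cL_k$ is nonnegative and has range in $\KK_k$, so it is of the form just
treated. By the first formula in \eqref{PhiL}, the resolvent of $\Phi_{\cL_k}$ is
$\cL_k(I+\cL_k)^{-1}=\cG_k$. Since $\cG_k\to\cG_\Phi$ strongly,
Theorem~\ref{mosco} gives $\Phi_{\cL_k}\to\Phi$ in the sense of Mosco. By
metrizability, a diagonal sequence of effective costs converges to $\Phi$.
\end{proof}

\end{document}
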